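\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Sharp Threshold and Growth Rate for Permanents\\ of Sparse Signed Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be an $n\times n$ matrix with independent rows, each having $r$ non-zero entries in uniformly random positions. The non-zero entries are independent copies of a fixed complex random variable $Z\neq0$. We show that cancellation does not move the threshold for a non-zero permanent: for fixed $\eta>0$, with high probability $\per(Y)=0$ if $r\le(1-\eta)\log n$ and $\per(Y)\ne0$ if $r\ge(1+\eta)\log n$. In the second range we also prove a law of large numbers. The quantity $|\per(Y)|^{1/n}$ is asymptotic in probability to $|\E Z|\,r/e$ if $Z$ has non-zero mean and finite variance, and to $\sqrt{\E|Z|^2\,r/e}$ if $Z$ has zero mean and finite fourth moment. The same holds when the entries are non-zero independently with probability $r/n$. In particular, the Tao--Vu theorem on permanents of random sign matrices extends down to $(1+\eta)\log n$ entries per row, with the exact exponential growth rate.

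\vspace{0.1in}\noindent\textbf{Key words:} Permanent, Row Constrained Random Matrices, Sharp threshold, van der Waerden bound, Anticoncentration.

\vspace{0.1in}\noindent\textbf{AMS 2020 Subject Classification:} Primary: 60C05, 60B20, 15A15.
\end{abstract}

\section{Introduction}\label{intro}

The permanent of a non-negative random matrix is non-zero exactly when its support contains a perfect matching, and this happens at about $\log n$ non-zero entries per row (Erd\H{o}s and R\'enyi, 1964). Its size can be studied through moments and through the van der Waerden bound; see for example (Glebov and Krivelevich, 2013) and (Balogh and Nguyen, 2017). For matrices with a prescribed number of positive entries in each row, (Ganesan, 2021) found conditions under which the permanent is asymptotic to its mean. They require many more than $\sqrt n$ entries per row.

With entries of both signs the terms of the permanent can cancel, and even non-vanishing is difficult. (Tao and Vu, 2009) proved that the permanent of a dense random sign matrix has modulus $n^{n/2+o(n)}$ with high probability (w.h.p.), that is, with probability tending to one. (Hunter, Kwan and Sauermann, 2025) showed that its point probabilities are exponentially small, and (Chen, 2026) improved the lower bound on the modulus to $e^{-Cn}\sqrt{n!}$. For Gaussian entries, (Koehler and Leung, 2026) determined the modulus up to polynomial factors. All of these results concern dense matrices. For sparse variance profiles, (Han and Song, 2026) proved a circular law for the zeros of the permanental polynomial, but a limit law for the zeros does not bound the polynomial from below at the origin. The determinant of a sparse $0-1$ matrix is known to be non-zero down to $(1+\eta)\log n$ entries per row (Basak and Rudelson, 2021), (Ferber, Kwan and Sauermann, 2022). Those proofs study kernel vectors, a tool that is not available for the permanent.

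Here we allow arbitrary non-zero complex weights in the row constrained model. We prove that the permanent is non-zero down to $(1+\eta)\log n$ entries per row and, under moment assumptions, we find its modulus up to a factor $e^{o(n)}$. It is governed by the van der Waerden bound when the weights have non-zero mean, and by the square root of that bound when they are centred.

The model and our main result, Theorem~\ref{main}, are stated below. Section~\ref{prelim} contains moment estimates and comparison inequalities, and Section~\ref{pf} combines them to prove Theorem~\ref{main}.

\subsection*{\em Constrained Random Matrices}

Let $Z$ be a complex random variable whose law does not depend on $n$ and satisfies $\PP(Z=0)=0$. Write $\nu=\E Z$ and $\delta=\E|Z|^2$ when these exist. Given integers $1\le r_1,\dots,r_n\le n$, let $X$ be uniform among the $n\times n$ $0-1$ matrices with $r_i$ ones in row $i$ for every $i$. Let the $Z_{i,j}$ be independent copies of $Z$, independent of $X$, and put
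\[
Y=[X_{i,j}Z_{i,j}],\qquad T_n=\per(Y)=\sum_\sigma\prod_{i=1}^nY_{i,\sigma(i)},\qquad r=\frac1n\sum_{i=1}^nr_i,\qquad v_n=\frac{n!}{n^n}\prod_{i=1}^nr_i .
\]
When all the $r_i$ are equal, $v_n$ is the van der Waerden bound.

\begin{Theorem}\label{main}
Fix $0<\eta<1$ and suppose that $\eta r\le r_i\le r/\eta$ for all $i$.
\begin{itemize}
\item[(a)] If $r\le(1-\eta)\log n$, then $T_n=0$ w.h.p.
\item[(b)] If $r\ge(1+\eta)\log n$, then $T_n\ne0$ w.h.p. If moreover $Z$ is not constant, then $\sup_{x\in\mathbb C}\PP(T_n=x)\to0$.
\item[(c)] Suppose that $r\ge(1+\eta)\log n$ and that $Z$ falls under one of the two cases in
\begin{equation}\label{mu}
\mu_n:=\begin{cases}|\nu|^nv_n&\text{if }\nu\ne0\text{ and }\E|Z|^2<\infty,\\ \sqrt{\delta^nv_n}&\text{if }\nu=0\text{ and }\E|Z|^4<\infty.\end{cases}
\end{equation}
Then w.h.p.
\begin{equation}\label{lln}
\Big|\frac1n\log|T_n|-\frac1n\log\mu_n\Big|\le r^{-1/60}.
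\end{equation}
\end{itemize}
\end{Theorem}

As an example, let $Z$ be a uniform sign and let $r_i=r\ge(1+\eta)\log n$ for all $i$. Then w.h.p.
\[
|T_n|=\Big((1+o(1))\frac re\Big)^{n/2}.
\]
For $r=n$, (\ref{lln}) reads $|T_n|=\sqrt{n!}\,\exp(O(n^{59/60}))$. Since the $r_i$ may differ, Theorem~\ref{main} also applies to independent entries.

\begin{Corollary}\label{bern}
Fix $0<\eta<1$ and let the $X_{i,j}$ instead be independent Bernoulli variables of mean $p$. If $np\le(1-\eta)\log n$, then $T_n=0$ w.h.p. If $np\ge(1+\eta)\log n$, then $T_n\ne0$ w.h.p., and in the two cases of (\ref{mu}) the quantity $|T_n|^{1/n}$ is asymptotic in probability to $|\nu|np/e$ and to $\sqrt{\delta np/e}$ respectively.
\end{Corollary}

We do not treat the window $r=(1+o(1))\log n$, and we have not optimized the exponent $1/60$.

Like (Tao and Vu, 2009), we first find a large minor and then complete it to the whole matrix. The minor comes from moment bounds combined with concentration, in the manner of (Frieze, 1990). The completion is the main step. A Fourier comparison allows us to replace a row by a random row with only two entries. Expanding along this row merges two columns, so the matrix becomes smaller and \emph{denser}. Repeated merging thus takes over the role that Gaussian elimination plays for determinants.

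Comparing a row with a sparser one goes back to (Hal\'asz, 1977) and (Kahn, Koml\'os and Szemer\'edi, 1995), and a thinning inequality was applied to permanents by (Hunter, Kwan and Sauermann, 2025). The use of positivity to discard terms of a multilinear form appears in (Lovett, 2019). Contraction of a row with two entries is classical (Brualdi and Gibson, 1977), (Karp and Sipser, 1981).

\section{Preliminaries}\label{prelim}

Unless stated otherwise, $r\ge(1+\eta)\log n$, $\eta r\le r_i\le r/\eta$ and $n$ is large. Constants $c,C>0$ depend only on $\eta$ and the law of $Z$. A \emph{line} is a row or a column. A \emph{minor} of order $k$ is the permanent of a $k\times k$ submatrix. Choose the integer $\ell$ so that $L=2^\ell\in[r^{1/25},2r^{1/25})$, and set
\begin{equation}\label{par}
h=nr^{-1/5},\quad H=\lceil nr^{-1/6}\rceil,\quad m=\lfloor nr^{-3/50}\rfloor,\quad M=Lm,\quad s=2M-m.
\end{equation}
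Then $\ell h=o(H)$, $H=o(m)$ and $M\le2nr^{-1/50}$. We use Maclaurin's inequality in the following form: if $x_j\ge0$ for $j\in S$ and $A$ is a uniform $d$-subset of $S$, then
\begin{equation}\label{mac}
\E\prod_{j\in A}x_j\le\Big(\frac1{|S|}\sum_{j\in S}x_j\Big)^d.
\end{equation}

Let $B$ be the submatrix of $Y$ formed by the rows and columns of index greater than $s$, and let $N=n-s$ be its order. We call $B$ \emph{$\rho$-robust} if, for every set of at most $H$ lines, $B$ has a minor of order at least $N-2H$ that avoids these lines and has modulus at least $\rho$.

\begin{Proposition}\label{minor}
(i) If $Z$ is not constant, there are numbers $\rho_n>0$ such that $B$ is $\rho_n$-robust w.h.p.

(ii) In both cases of (\ref{mu}), $B$ is $\rho_n$-robust w.h.p.\ with $\rho_n=\mu_ne^{-CM\log r}$. Moreover, $\E|T_n|^2\le\mu_n^2e^{Cn/r}$.
\end{Proposition}

\subsection*{\em Proof of Proposition~\ref{minor}}

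Expanding a non-zero minor along one of its lines gives the following \emph{deletion rule}. There is a minor of order one less, inside the same submatrix, that avoids this line and whose modulus is at least the original modulus divided by the $\ell^1$ norm of the line.

\emph{Proof of (i)}: Let $\theta=\sup_x\PP(Z=x)<1$. Expose the first $N-\lceil H/2\rceil$ rows of $B$ in turn, keeping a non-zero minor on rows $I$ and columns $J$. We start from the empty minor, which equals $1$. At row $i$, condition on $X$ and on the entries of this row in $J$. For each of the at least $H/2$ columns $j\notin J$ of $B$, the minor on $I\cup\{i\}$ and $J\cup\{j\}$ is a non-constant affine function of $Y_{i,j}$. Averaging over row $i$ of $X$ and using (\ref{mac}), all these minors vanish with probability at most
\[
\Big(1-\frac{(1-\theta)H}{2n}\Big)^{r_i}\le\frac1r.
\]
In that case we skip the row, and otherwise we enlarge the minor. Since $n/r=o(H)$, w.h.p.\ we reach a non-zero minor of order at least $N-H$. By the deletion rule, the largest $\rho$ for which $B$ is $\rho$-robust is then positive. Choose $\rho_n>0$ with $\PP(0<\rho<\rho_n)\le1/n$.

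\emph{Proof of (ii)}: Put $p_i=r_i/n$. Any $k$ given entries of row $i$ are all non-zero with probability at most $p_i^k$. Define $\mu_B=N!\prod_{i>s}|\nu|p_i$ in the first case of (\ref{mu}), and $\mu_B^2=N!\prod_{i>s}\delta p_i$ in the second. Since $n!/N!\le n^s$, we have $\mu_B\ge\mu_n(Cr)^{-s}$.

Suppose $\nu\ne0$. Then $|\E\per(B)|=\mu_B$. At most $N!^2/k!$ pairs of permutations agree in exactly $k$ rows, so, as in (Ganesan, 2021),
\[
\E|\per(B)|^2\le\mu_B^2\sum_{k\ge0}\frac1{k!}\Big(\frac{\delta}{|\nu|^2\min_ip_i}\Big)^k\le\mu_B^2e^{Cn/r}.
\]
If $\nu=0$, then $\E|\per(B)|^2=\mu_B^2$ by orthogonality. The same two computations with $s=0$ give the stated bound on $\E|T_n|^2$.

For $\nu=0$ we also need the fourth moment. A quadruple $\sigma_1,\dots,\sigma_4$ contributes only if every position it uses is used at least twice. Hence in each row the four values $\sigma_a(i)$ either coincide or split into two pairs, in one of three ways. Let these four types occur in $k,n_1,n_2,n_3$ rows. Suppose row $i$ has the pairing $\{12|34\}$. Then $\sigma_3$ and $\sigma_4$ must use the column $\sigma_1(i)$ in one common row, which has the same pairing. So on the rows with this pairing, $\sigma_3=\sigma_4$ is a rearrangement of $\sigma_1=\sigma_2$, and similarly for the other pairings.

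Given the types, there are therefore at most $N!\,n_1!\,n_2!\,n_3!$ quadruples. The types can be assigned in $N!/(k!\,n_1!\,n_2!\,n_3!)$ ways, and there are at most $(N+1)^2$ triples $(n_1,n_2,n_3)$ for each $k$. Thus
\[
\E|\per(B)|^4\le(N+1)^2\mu_B^4\sum_{k\ge0}\frac1{k!}\Big(\frac{\E|Z|^4}{\delta^2\min_ip_i}\Big)^k\le(N+1)^2\mu_B^4e^{Cn/r}.
\]

Let $\tau=n/\sqrt r\ge\sqrt n$. In both cases the Paley--Zygmund inequality now gives
\[
\PP(|\per(B)|\ge\mu_B/2)\ge cn^{-2}e^{-Cn/r}\ge2e^{-\tau}.
\]
Write $B_i$ for the rows of $B$ and let $\Phi(B)=\prod_i(1+\|B_i\|_1/r^2)$. Then $\E\Phi(B)\le e^{Cn/r}\le e^\tau$. By Markov's inequality, the set $\mathcal A$ of matrices with $|\per|\ge\mu_B/2$ and $\Phi\le e^{2\tau}$ satisfies $\PP(B\in\mathcal A)\ge e^{-\tau}$.

Let $d(B)$ be the least number of rows that must be changed to move $B$ into $\mathcal A$. Changing one row changes $d$ by at most one. By the bounded differences inequality (McDiarmid, 1989), a deviation of $d$ from its mean by $t$ or more in a given direction has probability at most $e^{-2t^2/n}$. Since $\PP(d=0)\ge e^{-\tau}$, we get $\E d\le\sqrt{n\tau}$, and so $d\le2\sqrt{n\tau}\le H$ w.h.p.

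Take a nearest matrix in $\mathcal A$ and apply the deletion rule to the changed rows. The product of their norms is at most $r^{2H}e^{2\tau}$. We obtain a minor of $B$ of order at least $N-H$ and modulus at least $\frac12\mu_Br^{-2H}e^{-2\tau}$.

Finally, $\sum_i\|B_i\|_1\le nr^2$ w.h.p. Since $x\le r^3e^{x/r^3}$, the product of the norms of any $H$ or fewer lines of $B$ is then at most $r^{3H}e^{2n/r}$. Applying the deletion rule to the lines to be avoided proves (ii). \qed

\subsection*{\em Comparison of Random Lines}

For a random vector $\xi\in\mathbb C^S$, let $\widehat\xi(g)=\E\exp(\mathrm i\re\sum_jg_j\xi_j)$ for $g\in\mathbb C^S$. We write
\[
\xi\succeq\zeta\qquad\text{if}\qquad|\widehat\xi(g)|\le\widehat\zeta(g)\ \text{ for all }g.
\]
This forces $\widehat\zeta\ge0$, and hence $\zeta\succeq\zeta$. The relation is transitive, and it is preserved by linear maps, independent sums and mixtures.

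Let $G$ have independent standard normal real and imaginary parts. For a complex random variable $T$, define
\[
Q(T)=\sup_{|a|\ge1}\E|\widehat T(aG)|\le1.
\]
Since $\E e^{-|T-x|^2/2}=\E[\widehat T(G)e^{-\mathrm i\re(Gx)}]$, we have
\begin{equation}\label{ess}
\sup_x\PP(|T-x|\le1)\le2Q(T).
\end{equation}

We bound $Q$ for a permanent, or a fixed multiple of it, by running a process that changes the matrix and exposes information. At each moment, independence and $Q$ refer to the conditional law given everything exposed so far. There are three operations.

\emph{Exposure.} By the triangle inequality, the value of $Q$ before an exposure is at most its expected value afterwards. Discarding an exposed factor of modulus at least one does not decrease $Q$.

\emph{Replacement.} Suppose that a line equals $\xi+\xi'$, where $\xi$ is independent of the pair formed by $\xi'$ and the entries outside the line. If $\xi\succeq\zeta$, then replacing the \emph{whole line} by a fresh copy of $\zeta$ does not decrease $Q$. Indeed, let $g$ be the vector of minors complementary to the entries of the line, and let $T,T'$ be the old and new permanents. Integrating over $\xi$ first gives
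\[
|\widehat T(t)|\le\E|\widehat\xi(tg)|\le\E\widehat\zeta(tg)=\widehat{T'}(t).
\]

\emph{Contraction.} Suppose that an exposed row equals $\alpha e_j+\alpha'e_{j'}$. If $j\ne j'$, delete the row and merge the columns $\mathbf c_j,\mathbf c_{j'}$ into the single column $\alpha\mathbf c_{j'}+\alpha'\mathbf c_j$. This preserves the permanent. If $j=j'$, we have a \emph{collision}, which we call a \emph{cancellation} if $|\alpha+\alpha'|<1$. After a collision that is not a cancellation, delete the row and the column and discard the factor $\alpha+\alpha'$. Columns are contracted in the same way.

Consider a process made of boundedly many such operations, which may be aborted on the basis of exposed information and is always aborted at a cancellation. The values of $Q$ form a submartingale, so
\begin{equation}\label{proc}
Q(\text{initial})\le\PP(\text{abort})+\sup Q(\text{final}),
\end{equation}
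where the supremum is over the runs that are not aborted.

Let $\Pi(\lambda)$ be a sum of a Poisson$(\lambda)$ number of independent uniform signs. Its characteristic function is $\exp(-\lambda(1-\cos\re g))$, so $\Pi(\lambda')\succeq\Pi(\lambda)$ for $\lambda'\ge\lambda$. Let $\Pi_S(\lambda)$ be a vector of independent copies indexed by $S$. A \emph{lazy sign} $b(q)$ takes each value $\pm1$ with probability $q/2$ and is otherwise zero. Since $e^{-2y}\le1-y\le e^{-y}$ on $[0,1/2]$,
\begin{equation}\label{lazy}
\Pi(2q)\succeq b(q)\succeq\Pi(q)\qquad\text{for }q\le1/4.
\end{equation}

\begin{Lemma}\label{comp}
In each comparison below, the random variables used to form the right side are independent.
\begin{itemize}
\item[(i)] If $\xi_1,\dots,\xi_k$ are i.i.d.\ vectors with non-negative characteristic function and $a_1,\dots,a_k\in\mathbb C$, then $\sum_ia_i\xi_i\succeq a_u\sum_i\xi_i$, where $u$ is uniform on $\{1,\dots,k\}$.
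\item[(ii)] Let $\xi\in\mathbb C^S$ consist of $d$ independent copies of a variable $W$, placed on a uniform $d$-subset of $S$. Suppose $\gamma=\PP(|W-W'|\ge1)>0$, where $W'$ is an independent copy of $W$. Then $\xi\succeq\Delta\,\Pi_S(\gamma d/(2|S|))$ for a random scalar $\Delta$ with $|\Delta|\ge1$.
\item[(iii)] Let $u,u'$ be uniform on $S$ and $K,K'$ uniform on $\{\pm1,\dots,\pm k\}$. Then $\Pi_S(\lambda)\succeq\zeta$, where $\zeta=0$ with probability $\beta=\exp(-\lambda|S|/(2k^2))$ and $\zeta=Ke_u+K'e_{u'}$ otherwise.
\end{itemize}
\end{Lemma}

\emph{Proof}: Part (i) is the AM--GM inequality $\prod_i\widehat\xi_1(a_ig)\le\frac1k\sum_i\widehat\xi_1(a_ig)^k$.

For (ii), let $\Delta$ have the law of $W-W'$ given $|W-W'|\ge1$. Then
\[
1-|\widehat W(g_j)|\ge\tfrac12\big(1-|\widehat W(g_j)|^2\big)\ge\tfrac\gamma2\,\E\big(1-\cos\re(\Delta g_j)\big).
\]
By (\ref{mac}) and Jensen's inequality,
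\[
|\widehat\xi(g)|\le\exp\Big(-\frac d{|S|}\sum_j\big(1-|\widehat W(g_j)|\big)\Big)\le\E\exp\Big(-\frac{\gamma d}{2|S|}\sum_j\big(1-\cos\re(\Delta g_j)\big)\Big).
\]

For (iii), put $w=\E\cos(K\re g_u)$. Since $1-\cos(Kx)\le k^2(1-\cos x)$, we have
\[
\tfrac12(1-w^2)\le1-w\le k^2\,\E(1-\cos\re g_u).
\]
The characteristic function of $\Pi_S(\lambda)$ is therefore at most $\beta^{1-w^2}$. By convexity this is at most $\beta+(1-\beta)w^2=\widehat\zeta(g)$. \qed

Part (iii) trades many small entries for two large ones, which rarely cancel when they collide. This is what allows contraction to be repeated.

\begin{Proposition}\label{pois}
Let $f(t,\lambda)$ be the value of $Q$ for the permanent of a $t\times t$ matrix with independent $\Pi(\lambda)$ entries. There is an absolute constant $C$ such that, for $t\ge3$ and $\lambda>0$,
\[
f(t,\lambda)\le CD^{-1/8},\qquad\text{where }D=\frac{t\lambda}{\log t}.
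\]
\end{Proposition}

\subsection*{\em Proof of Proposition~\ref{pois}}

For $|a|\ge1$ the variable $\re(aG)$ has a uniformly bounded density modulo $2\pi$. Hence $Q(\Pi(\lambda))\le C\lambda^{-1/2}$, and by (\ref{ess}) also $\PP(\Pi(\lambda)=0)\le C\lambda^{-1/2}$. Replace each row by its diagonal part and expose all but one of the diagonal entries. These are integers, so
\begin{equation}\label{base}
f(t,\lambda)\le Ct\lambda^{-1/2}.
\end{equation}
We next show that, when $t$ and $D$ exceed an absolute constant,
\begin{equation}\label{rec}
f(t,\lambda)\le C(D^{-1/4}+t^{-1})+\max_{0.3t\le t'\le t/3}f(t',4\lambda).
\end{equation}

Give each line a weight $1$ or $2$, initially $1$. We maintain a matrix of independent entries, in which the entry in lines of weights $\omega,\omega'$ has law $\Pi(\omega\omega'\lambda)$. Let $k=\lfloor D^{1/4}\rfloor$. To \emph{eliminate} a row against a set $S$ of columns, replace it by the vector of Lemma~\ref{comp}(iii), expose this vector and contract. We abort if the vector is zero. If two columns are merged, then by Lemma~\ref{comp}(i) we may replace the merged column by a non-zero integer times a fresh column of weight $2$. We expose and discard this integer. Columns are eliminated symmetrically.

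We proceed in three phases.
\begin{enumerate}
\item Eliminate $\lfloor t/3\rfloor$ rows, each against the current columns of weight $1$.
\item Eliminate every remaining column of weight $1$. Do this against the current rows of weight $1$ while there are at least $t/100$ of them, and against all rows afterwards.
\item Eliminate every remaining row of weight $1$ against all columns.
\end{enumerate}
We also abort if more than $t/100$ collisions occur.

Let $x_1,x_2$ be the numbers of collisions in the first two phases. Phase 2 has $t-2\lfloor t/3\rfloor+x_1$ steps and leaves a matrix of order $\lfloor t/3\rfloor-x_1$. If it uses the rows of weight $1$ throughout, the number of such rows left is $3\lfloor t/3\rfloor-t-2x_1+x_2\le x_2$. Otherwise fewer than $t/100$ are left. So Phase 3 has at most $t/100$ steps. The final matrix has order between $0.3t$ and $t/3$, and all its lines have weight $2$.

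There are at most $t$ steps, and always $|S|\ge t/100$. The expected number of collisions is thus at most $100$, and each is a cancellation with probability $1/(2k)$. Therefore
\[
\PP(\text{abort})\le\frac{10^4}t+\frac{50}k+t\exp\Big(-\frac{D\log t}{200k^2}\Big)\le C(D^{-1/4}+t^{-1}),
\]
and (\ref{proc}) gives (\ref{rec}).

To finish, we may assume that $D$ is large. Apply (\ref{rec}) as long as the order exceeds $D^{1/4}$, where $D$ is the initial value. Each application multiplies $t\lambda/\log t$ by at least $1.2$ and divides the order by at least $3$. The errors therefore sum to $O(D^{-1/4})$. We stop at an order $3\le t'\le D^{1/4}$ with parameter $\lambda'\ge D/t'\ge D^{3/4}$, and (\ref{base}) gives $f(t',\lambda')\le CD^{-1/8}$. \qed

\section{Proof of Theorem~\ref{main}}\label{pf}

The main task is to prove the following statement.

\begin{Proposition}\label{compl}
Suppose that $Z$ is not constant, $\rho_n>0$, and $B$ is $\rho_n$-robust w.h.p. Then
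\[
\sup_{x\in\mathbb C}\PP\big(|T_n-x|\le\rho_ne^{-CM}\big)\longrightarrow0.
\]
\end{Proposition}

Proposition~\ref{pois} cannot be applied directly to the block complementary to a large minor. When $r$ is of order $\log n$, a block of order $o(n)$ typically has zero lines. We first make this block denser by merging lines. The few lines that are badly connected to it are then put into the minor, and all other unused lines are contracted into the block.

Call a non-zero entry \emph{big} if its modulus is at least one, and \emph{small} otherwise. Fix $0<\varepsilon\le1/10$ with
\begin{equation}\label{eps}
(2\varepsilon)^{\eta/2}\le e^{-2}\qquad\text{and}\qquad(1-\varepsilon)(1+\eta)>1.
\end{equation}
Multiplying $Z$ by a constant $\kappa\ge1$ multiplies $T_n$ by $\kappa^n$ and the relevant minors by at least $\kappa^{n-3M}$. So we may assume that $\PP(|Z|<1)\le\varepsilon$, and that with positive probability two independent copies of $Z$ are both big and differ by at least one. By (\ref{ess}), it is enough to prove under this normalization that
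\begin{equation}\label{goal}
Q(T_n/\rho_n)\longrightarrow0.
\end{equation}

Let $q=c_0r/n$ for a small constant $c_0>0$. Consider an unexposed row of $Y$, or an unexposed vector of independent lazy signs $b(q)$. To \emph{test} it on an index set $S$ with $|S|\ge h$ means to expose the numbers $d_1$ and $d_0$ of its big and small entries in $S$. Given these numbers, its restriction to $S$ is independent of its restriction to the complement. The test is \emph{passed} if $d_1\ge\max(d_0,r^{3/4})$. The number $d_0+d_1$ is hypergeometric or binomial with mean at least $cr^{4/5}$, and each non-zero entry is big with probability at least $0.9$. By Chernoff's bounds, a test fails with probability at most $r^{-20}$.

\begin{Lemma}\label{two}
Given the outcome of a passed test, the restriction $\xi$ to $S$ satisfies $\xi\succeq\alpha e_u+\alpha'e_{u'}$ for some random $u,u'\in S$ and $\alpha,\alpha'$ with $|\alpha|,|\alpha'|\ge1$. Moreover, for all $j,j'\in S$ and all $a,a'\in\mathbb C$ with $|a|,|a'|\ge1$,
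\begin{equation}\label{twob}
\PP(u=j,u'=j')\le\frac C{|S|^2},\qquad\PP\big(u=j,\,u'=j',\,|a\alpha+a'\alpha'|<1\big)\le\frac{Cr^{-1/3}}{|S|^2}.
\end{equation}
\end{Lemma}

\emph{Proof}: Condition on the small entries and remove their positions from $S$. This at most halves $S$, and a deterministic shift does not affect $|\widehat\xi|$. So we may assume that $d_0=0$ and $|S|\ge h/2$. Let $W,W'$ be independent copies of a big entry, and let $k=\lfloor r^{1/3}\rfloor$.

In the notation of Lemma~\ref{comp}, consider the vector $\zeta^*=\Delta(Ke_u+K'e_{u'})$, with $u,u'$ uniform on a subset of $S$ of size at least $|S|/2$. It satisfies (\ref{twob}). Indeed, given $\Delta$ and $K'$, at most two values of $K$ make $|a\Delta K+a'\Delta K'|<1$.

Suppose first that $d_1>|S|/2$. Then $d_1/k^2\ge n^{2/15}/4$. Lemma~\ref{comp}(ii) and (iii) compare $\xi$ with a mixture of $\zeta^*$ and $0$, in which $0$ has weight at most $n^{-3}$. Writing $0=e_j-e_j$ proves the lemma in this case.

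Suppose now that $d_1\le|S|/2$. Choose a uniform partition $S=S_1\cup S_2\cup S_3$ with $|S_1|=|S_2|=\lfloor|S|/4\rfloor$. Place one entry uniformly in $S_1$, one in $S_2$ and $d_1-2$ in $S_3$. By symmetry this generates $\xi$. Given the partition, its characteristic function factors as $w_1w_2w_3$. Lemma~\ref{comp}(ii) and (iii) give $|w_3|\le\beta+(1-\beta)\widehat{\zeta^*}$, with $\zeta^*$ supported on $S_3$ and $\beta\le\exp(-cr^{1/12})\le r^{-1/3}$. Hence
\[
|w_1w_2w_3|\le\frac\beta2|w_1|^2+\frac\beta2|w_2|^2+(1-\beta)\widehat{\zeta^*}.
\]
For $i=1,2$, the function $|w_i|^2$ is the characteristic function of $We_u-W'e_{u'}$ with $u,u'$ independent and uniform on $S_i$. The right side thus belongs to a mixture satisfying (\ref{twob}). Now average over the partition. \qed

\subsection*{\em Proof of Proposition~\ref{compl}}

We run a process of the kind described before (\ref{proc}). It is defined on a probability space carrying $Y$ and the fresh variables used in replacements.

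Let $\mathcal G$ be the event that the original matrix $Y$ has the following three properties:
\begin{itemize}
\item $B$ is $\rho_n$-robust;
\item each row $i$ has at most $r_i/2$ non-zero entries in the first $3M$ columns;
\item these columns contain at most $nr^{99/100}$ non-zero entries in total.
\end{itemize}
The second property fails for row $i$ with probability at most $2^{r_i}(3M/n)^{r_i/2}=o(1/n)$. The third holds w.h.p.\ by Markov's inequality. So $\PP(\mathcal G)\to1$. We never condition on $\mathcal G$, but we abort if the exposed information contradicts it.

A line that fails a test is called \emph{poor}. There will be at most $2n$ tests. We abort if the number of poor lines exceeds $n/r^{10}$, which has probability $o(1)$ by Markov's inequality.

\medskip
\emph{Step 1: Merging columns.} We merge the columns $1,\dots,M$ into \emph{classes}, starting from singletons. A class $A$ stands for the current column $\sum_{j\in A}a_jY_{\cdot,j}$, where the coefficients are exposed and $|a_j|\ge1$. Each current row is thus an exposed linear image of a vector indexed by the original columns. Whenever we replace a row by such a vector, we mean its image.

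There are rounds $t=0,\dots,\ell-1$. In round $t$, let $S$ be the union of the current classes of size $2^t$. As long as $|S|\ge h$, we \emph{offer} the next row in the list $M+1,M+2,\dots$ and test it on $S$. If it is poor, we leave it in the matrix. Otherwise we replace it by the vector of Lemma~\ref{two}, expose this vector and contract. The two entries of the row are $\alpha a_u$ and $\alpha'a_{u'}$. So either two classes merge and all coefficients keep modulus at least one, or there is a collision and one class is deleted.

There are at most $M$ contractions. By (\ref{twob}), the expected number of collisions is at most $CML/h\le Cr^{0.22}$, and the probability of a cancellation is at most $Cr^{0.22-1/3}$. We abort at a cancellation, or if there are more than $r^{1/4}$ collisions. This has probability $o(1)$.

At the end, call a class \emph{heavy} if it has size $L$, and \emph{light} otherwise. The light classes contain at most $\ell h$ indices, and the deleted classes contain at most $Lr^{1/4}\le h$. Hence there are $m-O(\ell h)$ heavy classes. Each contraction lowered the number of classes by one, so there were $M-m+O(\ell h)$ contractions. The rows offered are therefore
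\begin{equation}\label{offer}
M+1,\ M+2,\ \dots,\ s+O(\ell h).
\end{equation}

\medskip
\emph{Step 2: Creating independent columns.} Split every heavy class into two equal halves. Let $U$ be the union of the first halves and $U^+$ the union of the second halves. Then $|U|\ge M/4\ge h$. Test on $U$ every row that was not offered. A row that passes is \emph{reserved} if its index is at most $M$, and \emph{ordinary} otherwise.

A reserved row $i$ has at least $\eta r/2$ non-zero entries outside $U$, since otherwise $\mathcal G$ is contradicted. Apply Lemma~\ref{two} to its part in $U$. Apply Lemma~\ref{comp}(ii) and (\ref{lazy}) to its part outside $U$. If $c_0$ is small enough, this allows us to replace the row by
\begin{equation}\label{res}
\zeta_i+\Delta_i\,(b_{i,j})_{j\notin U}.
\end{equation}
Here $\zeta_i$ is a vector on $U$ as in Lemma~\ref{two}, $|\Delta_i|\ge1$, the $b_{i,j}$ are lazy signs $b(q)$, and all of these are independent. We expose the $\Delta_i$ only.

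\medskip
\emph{Step 3: Merging rows.} Repeat Step 1 with rows and columns interchanged. We merge the reserved rows into classes and offer the columns $M+1,M+2,\dots$. A row class $A'$ is a linear combination of the rows (\ref{res}), with exposed coefficients $|a_i'|\ge1$. Its entry in a column $j>M$ is $\sum_{i\in A'}a_i'\Delta_ib_{i,j}$. We test column $j$ through the vector $(b_{i,j})_{i\in S}$. This vector occurs only in column $j$ and is independent of all the other variables in the matrix. So the replacements are allowed, and the estimates of Step 1 apply with $a_i'\Delta_i$ in place of $a_j$.

We obtain $m-O(\ell h)$ heavy row classes and at most $\ell h$ light ones, and the columns offered satisfy (\ref{offer}). Let $R$ be the union of the heavy row classes.

Give each light column class a representative index $j$. An original column is its own representative. Test every column that is neither heavy nor previously offered, through the vector $(b_{i,j})_{i\in R}$ of its representative. A column of index greater than $M$ that passes this test is \emph{ordinary}. Every column of index greater than $3M$ is now ordinary or poor.

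\medskip
\emph{Step 4: A large minor containing all poor lines.} For each poor or ordinary row of $Y$, we have so far exposed only the outcome of one test on a subset of $\{1,\dots,M\}$. These rows are still independent.

Expose the poor rows in the first $3M$ columns. Unless $\mathcal G$ is contradicted, each has at least $\eta r/2$ further non-zero entries, placed uniformly in the remaining columns. A \emph{partner} of a poor row is an ordinary column of index greater than $3M$ in which this row has a big entry and all other poor rows vanish. Given the other poor rows, at most $n/r^8$ columns are poor or contain one of their non-zero entries. By (\ref{mac}) and (\ref{eps}), a given poor row has no partner with probability at most $(2\varepsilon)^{\eta r/2}\le n^{-2}$. Expose the poor rows completely and choose a partner for each. Abort if this is impossible.

Let $F$ consist of the indices of these partner columns and all original indices belonging to poor columns. Then $|F|\le n/r^9$ and $F\cap U=\emptyset$. A \emph{partner} of a poor column with representative $j$ is an ordinary row $i$ such that $Y_{i,j}$ is big and $Y_{i,j'}=0$ for all $j'\in F\setminus\{j\}$. An ordinary row $i$ has a known number $r_i'$ of non-zero entries outside $U$, placed uniformly. It is a partner of a given poor column with probability at least
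\[
(1-\varepsilon)\frac{r_i'}n\Big(1-\frac{2|F|r_i'}n\Big)=(1-\varepsilon-o(1))\frac{r_i'}n.
\]
All but $o(n)$ rows are ordinary, and $r_i\le r/\eta$. So, unless $\mathcal G$ is contradicted, the sum of $r_i'$ over ordinary rows is $(1-o(1))nr$. By (\ref{eps}), a given poor column has no partner with probability at most
\[
\exp\big(-(1-\varepsilon-o(1))r\big)=o(1/n).
\]
Expose the ordinary rows outside $U$ and choose a partner for each poor column. Abort if this is impossible.

Let $I_0$ be the set of poor and partner rows, and $J_0$ the set of poor and partner columns. By construction, different lines have different partners. Each partner row has exactly one non-zero entry in $J_0$. After expanding along these rows, we are left with a diagonal matrix on the poor rows and their partners. All the entries used are big, so the current minor on $I_0\times J_0$ has modulus at least one.

Consider the following lines of $B$: those that are not ordinary, the partner rows, and the columns in which some row of $I_0$ is non-zero. By (\ref{offer}) they number $O(\ell h+n/r^9)\le H$. The entries of $B$ outside these lines are exposed and appear unchanged in the current matrix. Unless $\mathcal G$ is contradicted, we can choose among them a minor on $I\times J$ of order at least $N-2H$ and modulus at least $\rho_n$. The block $I_0\times J$ vanishes. Hence the current minor $\Gamma$ on $(I_0\cup I)\times(J_0\cup J)$ is exposed and satisfies
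\begin{equation}\label{gam}
|\Gamma|\ge\rho_n.
\end{equation}

\medskip
\emph{Step 5: Contracting the unused lines.} Call a current line \emph{spare} if it is neither heavy nor a line of $\Gamma$. A spare line is ordinary or light, and it is not poor. By (\ref{offer}), there are at most $2H+O(\ell h)\le3H$ spare rows, and likewise at most $3H$ spare columns.

A spare ordinary row passed its test on $U$, and nothing more about its entries in $U$ has been exposed. Replace it by the vector of Lemma~\ref{two}. A light row class contains an independent unexposed summand $a_i'\zeta_i$ from (\ref{res}). Replace it by a fresh copy of this summand. A spare column with representative $j$ contains as a summand a linear image of $(b_{i,j})_{i\in R}$, which passed its test and is otherwise unexposed. Replace it using Lemma~\ref{two}. Now expose all these vectors.

The spare rows define a multigraph whose vertices are the heavy columns. It has at most $3H$ independent edges. By (\ref{twob}), an edge joins any prescribed pair of vertices, equal or not, with probability at most $C/m^2$. The expected number of cycles, including loops and double edges, is at most
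\[
\sum_{k\ge1}(3H)^km^k\Big(\frac C{m^2}\Big)^k=o(1).
\]
The same holds for the multigraph that the spare columns define on the heavy rows. Abort unless both are forests. Then contract all the spare lines. No collision occurs, so heavy classes only merge with one another, and all coefficients keep modulus at least one.

\medskip
\emph{Step 6: The dense block.} The matrix is square, and it now consists of the lines of $\Gamma$ together with $t$ heavy rows and $t$ heavy columns, where $m/2\le t\le m$. The variables $b_{i,j}$ with $i\in R$ and $j\in U^+$ have never been tested or exposed.

Choose a set $A'$ of $L$ indices in each heavy row class, and a set $A\subseteq U^+$ of $L/2$ indices in each heavy column class. Each heavy row contains an independent summand, supported on the heavy columns, with entries
\[
W_{A',A}=\sum_{i\in A'}\sum_{j\in A}a_i'\Delta_i\,a_j\,b_{i,j}.
\]
This summand has non-negative characteristic function, so we may replace the row by a fresh copy of it. The matrix becomes block triangular, with permanent $\Gamma\cdot\per(W)$. By (\ref{gam}) we may discard the factor $\Gamma/\rho_n$.

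Apply Lemma~\ref{comp}(i) to each row of $W$, and then to each column, exposing and discarding the scalar factor each time. This removes all the coefficients, and every entry becomes a sum of $L^2/2$ independent lazy signs. By (\ref{lazy}) we may replace the entries by independent copies of $\Pi(qL^2/2)$. From (\ref{par}),
\[
\frac{t\,qL^2/2}{\log t}\ge\frac{c\,r^{1+1/50}}{\log n}\ge c\,r^{1/50}\longrightarrow\infty.
\]
Proposition~\ref{pois} shows that the final value of $Q$ is $o(1)$, uniformly over the runs that are not aborted. The total probability of aborting is $o(1)$, so (\ref{proc}) proves (\ref{goal}). \qed

\subsection*{\em Conclusion of the Proof}

\emph{Proof of Theorem~\ref{main}}: For (a), the expected number of zero columns is
\[
n\prod_i\Big(1-\frac{r_i}n\Big)\ge(1-o(1))n^\eta.
\]
The events that two given columns vanish are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality there is a zero column w.h.p.

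Now let $r\ge(1+\eta)\log n$. In the cases of (\ref{mu}), the upper bound on $|T_n|$ in (\ref{lln}) follows from $\E|T_n|^2\le\mu_n^2e^{Cn/r}$ and Markov's inequality.

Suppose that $Z$ is not constant. Propositions~\ref{minor}(i) and~\ref{compl} give (b). In the cases of (\ref{mu}), Propositions~\ref{minor}(ii) and~\ref{compl} give
\begin{equation}\label{low}
|T_n|\ge\mu_ne^{-CM\log r}\quad\text{w.h.p.}
\end{equation}
Since $M\log r=o(nr^{-1/60})$, this proves (c).

If $Z$ is constant, we may take $Z=1$. Let $T_n'$ be the permanent formed from the same $X$ with weights uniform on $\{1/2,3/2\}$. Then $T_n'\ge0$ and $\E(T_n'\mid X)=T_n$, so $T_n\ge T_n'/n$ w.h.p. Thus (\ref{low}) for $T_n'$ implies (\ref{low}) for $T_n$ with a larger constant, and (b) and (c) follow. \qed

\medskip
\emph{Proof of Corollary~\ref{bern}}: If $np\le(1-\eta)\log n$, the columns vanish independently with probability at least $(1-o(1))n^{\eta-1}$. So one of them vanishes w.h.p.

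Let $np\ge(1+\eta)\log n$. Given its row sums $r_i$, the matrix $X$ follows the constrained model. By Chernoff's bounds there is a constant $c>0$ such that w.h.p.\ $cnp\le r_i\le4np$ for all $i$ and $r=(1+o(1))np$. The hypotheses of Theorem~\ref{main} then hold with a smaller $\eta$. Also $\E|r_i/(np)-1|\le(np)^{-1/2}$, so $\frac1n\sum_i\log(r_i/(np))\to0$ in probability. Hence $v_n^{1/n}$ is asymptotic in probability to $np/e$, and the claims follow from parts (b) and (c) of Theorem~\ref{main}. \qed

\end{document}
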